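# Sample-and-Hold Is Universal for Order-Oblivious, Hash-Free Flow Caches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that sketches a packet stream can keep records for only $k$ flows at a time. Queries refer to flow sizes, which do not depend on the order of the packets. The distribution of the sketch is also independent of the order for adaptive sampled NetFlow and adaptive sample-and-hold (ASH), but not for the more accurate step sample-and-hold. We ask which sketches can be produced with no dependence on order.

We answer this for one-pass algorithms that process unit-weight packets, store at most $k$ flow labels, and use labels only in equality tests. All other memory is unrestricted. If the output distribution of such an algorithm is exactly independent of the order, then it can be generated from the $k$ counts of ASH and the stream length. It follows that, in this model, weighted sampling without replacement is the only order-independent way to sample $k$ flows. It also follows that a known correction of the ASH estimator has the least variance, on every subpopulation of every stream, among unbiased methods whose variance is order-independent. The proof constrains order-dependent algorithms in the model as well. For a given stream length, a function of the flow size distribution has an unbiased estimator if and only if it is a polynomial of degree at most $k$.

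**Keywords:** sketches, data streams, sample-and-hold, order independence, unbiased estimation.

## 1. INTRODUCTION

Traffic measurements are queried by flow but collected by packet. A router has too little fast memory to count every flow, so it maintains a cache of $k$ flows and decides on line which to admit and which to evict. At the end of a measurement period it reports the cached flows with *adjusted weights*. The size of a subpopulation of flows is estimated by adding the adjusted weights of its reported members.

Cohen, Duffield, Kaplan, Lund, and Thorup [5] compared three such caches: adaptive sampled NetFlow (ANF), adaptive sample-and-hold (ASH), and their step sample-and-hold (SSH). All three report a weighted sample without replacement (WS) of the flows. The information kept by SSH suffices to emulate ASH, that of ASH suffices to emulate ANF, and the variances are ordered accordingly.

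The step from ASH to SSH gives something up. The output distributions of ANF and ASH are determined by the flow sizes, and we call such algorithms *order-oblivious*. With SSH, a flow whose packets arrive early is estimated better than an equally large flow whose packets arrive late.

Order obliviousness is useful. Flows of equal size are measured equally well, a sender cannot influence its estimate by timing its packets, and the sketch reveals nothing about timing. Moreover, any algorithm that exactly reproduces a sampling scheme defined on aggregated data is order-oblivious.

This raises two questions. Could a better design improve on ASH and remain order-oblivious? And is it a coincidence that all three algorithms draw a WS sample?

### Overview

We consider *$k$-caches*. These are one-pass algorithms for unit-weight packets that hold at most $k$ labels and learn about an arriving label only whether, and where, it is cached. They have unlimited memory for everything else. The model includes ANF, ASH, and SSH with its secondary storage. It excludes algorithms whose decisions depend on hash values of labels.

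Our main result is that **ASH with $k$ counters emulates every order-oblivious $k$-cache exactly** (Theorem 4.2). The emulation needs only the ASH counts and the stream length $W$, and consists of running the given algorithm on an artificial stream built from those counts. We prove a stronger statement, which applies to every $k$-cache: the emulation preserves each expectation that does not depend on the order (Theorem 4.1).

A $k$-cache that draws an order-independent sample of $k$ flows therefore draws a WS sample. We also show that an exact priority sample, even of one flow, requires at least $W/2$ labels. This proves, for caches, the assertion in [5] that priority sampling needs pre-aggregation.

For subpopulation sizes, a single rule is optimal: run ASH and divide the uncounted packets equally among the $k$ cached flows. No unbiased $k$-cache with order-independent variance does better on any subpopulation of any stream. On individual flows the rule improves the ASH estimator of [5] by exactly the factor $1-1/k$, for $k\ge2$. Any further gain requires order dependence, and we give a stream on which SSH gains a factor exponential in $k$.

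The expectation of an unbiased estimator never depends on the order, so some consequences hold for all $k$-caches. We determine which functions of the flow size distribution (FSD) can be estimated without bias, and which functions of a flow's size have nonnegative unbiased estimators. Finally, we show that counting flows to within a factor of two takes $\Theta(\sqrt W)$ labels for order-oblivious caches, whereas $O(\log W)$ are known to suffice otherwise.

## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [14] and to Estan and Varghese [12]. We use the rank-based description of ASH and the rank conditioning argument of [5]. Estimators for general functions of flow size appear in [8, 4].

The estimator that we prove optimal is not new. A correction of ASH that uses the total weight is announced in [5], and the formula is given by Cohen [4, Section 3.7, footnote 2]. Cohen also shows that the per-flow estimators obtained by inverting a sample-and-hold scheme have minimum variance *for that scheme*. This is the closest earlier optimality result. Our comparison ranges over the algorithms as well as the estimators.

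On aggregated data, VarOpt minimizes the average variance over subsets of each size [7], and priority sampling [10] is optimal in total variance up to one extra sample [20]. For unaggregated data, Cohen et al. [6] showed that no variance-optimal scheme exists. Their methods and later ones [11, 21] improve on ASH in experiments, and depend on the order.

Counter algorithms restricted to equality tests were studied by Demaine, López-Ortiz, and Munro [9]. They include the algorithms of [18, 21], the sample-and-count estimator of [1], and the hash-free distinct counter of [3]. Order obliviousness resembles history independence [19], but constrains only the final output.

Ganguly [13] and Li, Nguyen, and Woodruff [17] use path independence to reduce turnstile algorithms to linear sketches. Our theorem has a similar form, but their arguments rely on deletions and measure space in bits.

Comparison by emulation is due to Blackwell [2]. The passage from emulation to minimum variance is the argument of Lehmann and Scheffé [16]. Theorem 7.1 parallels Halmos's description of the functionals that can be estimated from $k$ independent observations [15].

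## 3. FLOW CACHES

A stream is a sequence of $W$ packets, each carrying a label from an infinite set. We identify a flow with its label. The number of packets of $f$ is $w(f)$, we write $w(J)=\sum_{f\in J}w(f)$, and $F$ is the set of flows with $w(f)>0$. The length $W$ is fixed throughout. "Every stream" means every stream of this length, and algorithms may know $W$ in advance.

### 3.1 The model

A *$k$-cache* has $k\ge1$ slots, initially empty, and an unlimited auxiliary memory. When a packet arrives, the algorithm is told which slot holds its label (a *hit*) or that none does (a *miss*). It learns nothing else about the label. It may then update the auxiliary memory, empty some slots, and, after a miss, store the label in an empty slot. All decisions may be randomized.

The output consists of a value and a set of *reported* flows. The reported flows are taken from the slots, and each has an attached value, such as an adjusted weight. The values and the choice of slots are computed from the auxiliary memory. Renaming the labels of a stream therefore renames them in the output and has no other effect.

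A quantity is *order-independent* if it is the same for any two streams that are permutations of each other. A cache is *order-oblivious* if its output distribution is order-independent.

An *observable* is a real function $Y$ of the output that distinguishes only finitely many labels. That is, there is a finite set of *named* labels such that $Y$ is unchanged when the other labels are permuted. We require $E|Y|<\infty$ on every stream. For example, the total adjusted weight of a finite set $J$ of labels is an observable, and its named labels are those of $J$.

### 3.2 Full caches

A cache is *full* if it leaves its slots unchanged on a hit, stores every missed label while an empty slot remains, and removes a label only to replace it by the arriving one.

LEMMA 3.1. *Every $k$-cache can be simulated by a full $k$-cache with the same output.*

PROOF. The simulator holds the labels of the original algorithm, marked *live*, and possibly others, marked *stale*. A label that the original discards becomes stale. A hit on a stale label is passed to the original as a miss, and the label becomes live if the original stores it.

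On a true miss, the simulator uses an empty slot if it has one, and marks the label according to the decision of the original. If it has none and the original stores the label, then at most $k-1$ other labels are live, so a stale label can be replaced. □

From now on all caches are full.

LEMMA 3.2. *Suppose a $k$-cache receives $n$ packets with distinct labels in uniformly random order. Its occupied slots then hold a uniformly random ordered selection of $\min\{k,n\}$ of these labels, independent of the auxiliary memory.*

PROOF. Every packet is a miss. Hence the auxiliary memory, together with the stream positions from which the slots were last filled, is independent of the order. These positions are distinct, and there are $\min\{k,n\}$ of them because the cache is full. □

### 3.3 The counts of ASH

Give each packet an independent rank, uniform on $[0,1]$. The rank of a flow is the least rank of its packets. If $|F|>k$, the *effective sampling rate* $p$ is the $(k+1)$st smallest flow rank. Otherwise $p=1$.

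Let $S$ be the set of flows with rank below $p$. It is a WS sample of size $\min\{k,|F|\}$ [5, Lemma 7.1]. For $f\in S$, the *count* $c(f)$ is the number of packets of $f$ from its first packet of rank below $p$ onward. For other labels $c(f)=0$. The number of uncounted packets is
$$U=W-\sum_f c(f).$$

ASH is a full $k$-cache that computes $c$. It keeps the current rate and the ranks of the counted packets in auxiliary memory. A hit increases one count by one and leaves the rate and the other counts unchanged. If $|F|\le k$, then $c=w$.

LEMMA 3.3. *Let $|F|>k$. Let $c$ have a support $S$ of size $k$, with $c(f)\le w(f)$ for all $f$. Then ASH produces $c$ with probability*
$$\bigl(W-w(S)\bigr)\,\frac{k!\,(U-1)!}{(U+k)!}. \tag{1}$$
*Given $c$, the rate $p$ has the distribution $\mathrm{Beta}(k+1,U)$.*

PROOF. Let $R=W-w(S)$. The least rank $x$ among packets outside $S$ has density $R(1-x)^{R-1}$. The counts equal $c$ exactly when each $f\in S$ has its first $w(f)-c(f)$ ranks above $x$ and its next rank below $x$. In that case $p=x$. The joint density is therefore
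$$R(1-x)^{R-1}\prod_{f\in S}x(1-x)^{w(f)-c(f)}=R\,x^k(1-x)^{U-1},$$
which gives both claims. □

In particular, the distribution of $c$ is order-independent.

Call a count vector *feasible* if $|S|=k$ and $U\ge0$, or if $|S|<k$ and $U=0$. ASH produces only feasible vectors. Each feasible $c$ has positive probability on a stream that has flow sizes $c$ on $S$ and $U$ further one-packet flows.

## 4. EMULATION BY SAMPLE-AND-HOLD

### 4.1 Replay

Let $L$ be a $k$-cache, and let $c$ be a feasible vector with support $S$. The *replay of $c$* is the following experiment. By *dummy* labels we mean distinct unnamed labels that are used nowhere else.

1. Run $L$ on $U+|S|$ packets with dummy labels. Exactly $|S|$ slots are now occupied.
2. Replace the labels in these slots by the flows of $S$, using a uniformly random bijection.
3. Send $c(f)-1$ more packets of each $f\in S$, in uniformly random order, and return the output of $L$.

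The replay sends $W$ packets. By Lemma 3.2, it is distributed as an ordinary run of $L$ conditioned on an event of positive probability. The ordinary run begins with the flows of $S$ and $U$ dummy labels in random order, and the event is that $S$ is cached after these packets. So observables have finite expectation in the replay, and an observable that is nonnegative on every stream is nonnegative in the replay.

Let $L^*$ be the algorithm that runs ASH and then replays its counts to $L$. It is a full $k$-cache, since the replay can be carried out in auxiliary memory with slot numbers as labels. It is order-oblivious by Lemma 3.3, and it reports only flows in $S$.

As an example, take $k=1$ and $W=3$. Let $L$ pick a uniformly random packet and report its flow, together with the number of that flow's packets from that point on [1]. If $w(f)=2$, it reports $(f,1)$ and $(f,2)$ with probability $1/3$ each. By Eq. (1), ASH gives $c(f)=1$ with probability $1/6$ and $c(f)=2$ with probability $1/2$. Replaying count 1 gives $(f,1)$. Replaying count 2 gives $(f,2)$ unless $L$ picks the third packet. So $L^*$ also reports $(f,1)$ and $(f,2)$ with probability $1/3$ each.

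We write $E^L_\sigma$ for expectation when $L$ runs on the stream $\sigma$.

THEOREM 4.1. *Let $L$ be a $k$-cache, and let $Y$ be an observable whose expectation under $L$ is order-independent. Then $E^L_\sigma Y=E^{L^*}_\sigma Y$ for every stream $\sigma$.*

A *post-processing* of the ASH counts is a randomized map from count vectors to outputs that commutes with renaming of labels and reports only flows in the support.

THEOREM 4.2. *The output distributions of order-oblivious $k$-caches are exactly those obtained by post-processing the counts of ASH with $k$ counters. Specifically, if $L$ is order-oblivious, then $L$ and $L^*$ have the same output distribution on every stream.*

PROOF. Fix a stream and name its flows. The indicator of any event consisting of outputs that report only named flows is an observable. Applying Theorem 4.1 to these indicators shows that the two distributions agree. Conversely, ASH followed by a post-processing is a $k$-cache, and it is order-oblivious by Lemma 3.3. □

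### 4.2 Proof of Theorem 4.1

We move the first packet of each flow to the front of the stream. These packets are all misses, so every cache retains a uniform sample of them, whatever its policy. We then detach some of them from their flows and obtain a triangular system with the same coefficients for $L$ and $L^*$.

Fix a stream $\sigma$ with $n$ flows. Call a flow *plain* if it is unnamed and has one packet, and let $M$ be the set of flows of $\sigma$ that are not plain. For $A\subseteq M$, define a random stream $\sigma_A$ in two parts:

- The *head* has one packet of each flow in $A$ and $n-|A|$ packets with dummy labels, in uniformly random order.
- The *tail* has $w(f)-1$ packets of each $f\in M$, in an independent uniformly random order.

The tail does not depend on $A$, and each $\sigma_A$ has length $W$. Up to renaming of plain flows, $\sigma_M$ is a permutation of $\sigma$.

Suppose $n>k$, and let $X$ be $L$ or $L^*$. For $B\subseteq M$ with $|B|\le k$, let $\nu_X(B)$ be the expectation of $Y$ in the following experiment: run $X$ on $n$ dummy labels, overwrite $|B|$ slots with the flows of $B$ using a uniformly random injection, and send the tail.

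LEMMA 4.3. *If $n>k$, then for every $A\subseteq M$,*
$$E^X_{\sigma_A}Y=\sum_{B\subseteq A,\ |B|\le k}\frac{\binom{n-|A|}{k-|B|}}{\binom nk}\;\nu_X(B). \tag{2}$$

PROOF. Apply Lemma 3.2 at the end of the head. The coefficient in Eq. (2) is the probability that $B$ is the set of cached flows of $A$. Given this event, the flows of $B$ occupy uniformly random slots, independently of the auxiliary memory, and the other slots hold dummy labels. The flows of $A\setminus B$ have left no trace in the state. Dummy labels do not recur, and $Y$ does not distinguish between them. The conditional expectation of $Y$ is therefore $\nu_X(B)$. □

PROOF OF THEOREM 4.1. We use induction on $w(M)$, the number of packets in flows that are not plain.

If $n\le k$, then $c=w$, and the replay is distributed as a run of $L$ on a random rearrangement of $\sigma$. The claim follows from order independence. So assume $n>k$, and put
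$$d(B)=\nu_L(B)-\nu_{L^*}(B).$$

Let $A$ be a proper subset of $M$. In $\sigma_A$, the flows that are not plain lie in $M$ and have at most $w(M)-|M\setminus A|$ packets in total. By the induction hypothesis, $E^L_{\sigma_A}Y=E^{L^*}_{\sigma_A}Y$. Hence Eq. (2) gives
$$\sum_{B\subseteq A,\ |B|\le k}\binom{n-|A|}{k-|B|}\,d(B)=0 .$$
When $|A|\le k$, the coefficient of $d(A)$ is positive. Taking the sets $A$ in order of increasing size, we get $d(A)=0$ for every proper subset $A$ of $M$ with $|A|\le k$.

If $|M|\le k$, we also need $d(M)=0$. Consider the experiment that defines $\nu_{L^*}(M)$. After the $n$ dummy packets, ASH has count 1 in each slot. All flows of $M$ are then written into slots, so every tail packet is a hit. The final counts are $w(f)$ for $f\in M$ and 1 for each of $k-|M|$ dummy labels, and $U=n-k$. The replay of these counts runs $L$ on $n$ dummy labels, places the flows of $M$ in uniformly random slots, and sends the tail. Up to the names of the dummy labels, this is the experiment that defines $\nu_L(M)$. Thus $d(M)=0$. This argument also covers the base case $M=\emptyset$.

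Every term of Eq. (2) for $A=M$ is now the same for $L$ and $L^*$, so $E^L_{\sigma_M}Y=E^{L^*}_{\sigma_M}Y$. Both expectations are unchanged by permuting the stream and by renaming plain flows. They therefore equal $E^L_\sigma Y$ and $E^{L^*}_\sigma Y$. □

### 4.3 Unbiased estimators

The functions of the counts considered below, like observables, distinguish only finitely many named labels.

LEMMA 4.4. *If $E\,g(c)=0$ on every stream, then $g(c)=0$ for every feasible $c$.*

PROOF. Define the *level* of $c$ as the sum of the counts of the flows that are named or have count at least 2. Take a stream with flow sizes $c$ on the support of $c$ and with $U$ further plain flows. Every ASH outcome on this stream either has a smaller level than $c$ or is obtained from $c$ by permuting unnamed labels. Outcomes of the second kind have positive probability. Induction on the level gives $g(c)=0$. □

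COROLLARY 4.5. *Suppose an observable $Y$ of a $k$-cache has expectation $\theta(w)$ on every stream, where $\theta$ depends only on the flow sizes. Then $\theta$ has a unique unbiased estimator $\hat\theta(c)$ based on the ASH counts. Moreover:*

*(a) If $Y\ge0$ on every stream, then $\hat\theta(c)\ge0$ for every feasible $c$.*

*(b) If $\mathrm{Var}(Y)$ is finite and order-independent, then $\mathrm{Var}(Y)\ge\mathrm{Var}(\hat\theta)$ on every stream.*

PROOF. Let $\hat\theta(c)$ be the expectation of $Y$ in the replay of $c$. It is unbiased by Theorem 4.1 and unique by Lemma 4.4. Part (a) holds because the replay is a conditioned ordinary run.

For (b), apply Theorem 4.1 to $Y^2$ as well. Then $Y$ has the same variance under $L$ and $L^*$. Under $L^*$ we have $\hat\theta=E(Y\mid c)$, and a conditional expectation has at most the variance of the original variable. □

## 5. DISTRIBUTION OF THE REPORTED FLOWS

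THEOREM 5.1. *Let $L$ be a $k$-cache.*

*(a) If the probability that $L$ reports $f$ is order-independent, it is at most the probability that $f$ belongs to a WS sample of size $\min\{k,|F|\}$.*

*(b) If $L$ always reports $\min\{k,|F|\}$ flows, and the distribution of the reported set is order-independent, then that set is a WS sample.*

PROOF. The algorithm $L^*$ reports a subset of the WS sample $S$, so (a) follows from Theorem 4.1. For (b), remove all values from the output and apply Theorem 4.2. Then $L^*$ also reports $\min\{k,|F|\}=|S|$ flows, and so it reports $S$. □

For example, let one flow have $m+1$ packets, and let $m\ge k$ other flows have one packet each. Under the hypothesis of (a), the large flow is missed with probability at least $\binom mk/\binom{2m+1}{k}$. The order-dependent algorithm of Misra and Gries [18] always retains this flow, using a single slot.

A cache with spare slots can produce distributions other than WS, but it needs very many to produce a priority sample. A *priority sample* of size $s$ consists of the $s$ flows with the smallest values of $u_f/w(f)$, where the $u_f$ are independent and uniform on $[0,1]$ [10]. If there are fewer than $s$ flows, it contains all of them.

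THEOREM 5.2. *Let $1\le s\le W$. If the set reported by a $k$-cache is distributed as a priority sample of size $s$ on every stream, then $k\ge\lfloor (W+s)/2\rfloor$.*

PROOF. Clearly $k\ge s$. Put $d=\lfloor(W-s)/2\rfloor$ and suppose $k<s+d$. For $0\le t\le d$, take a stream with a fixed set $T$ of $s$ one-packet flows, $t$ two-packet flows, and $W-s-2t$ other one-packet flows. It has $W-t\ge s+d>k$ flows. Let $h(t)$ be the probability that the reported set is $T$.

By Theorem 4.1, $h(t)$ is a sum of contributions from the ASH samples $S\supseteq T$. By Eq. (1) and symmetry, the contribution of $S$ depends only on the number $j$ of two-packet flows in $S$, and not on $t$. There are $\binom tj\binom{W-s-2t}{k-s-j}$ such sets. Hence $h$ agrees on $\{0,\dots,d\}$ with a polynomial of degree at most $k-s<d$, and its $d$th difference is zero.

On the other hand, conditioning on the largest $u_f$ in $T$ gives
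$$h(t)=\int_0^1 s\,x^{s-1}(1-x)^{W-s}\rho(x)^t\,dx,\qquad \rho(x)=\frac{\max\{1-2x,0\}}{(1-x)^2},$$
with $0^0=1$. Since $\rho<1$ on $(0,1)$,
$$\sum_{t=0}^d(-1)^t\binom dt h(t)=\int_0^1 s\,x^{s-1}(1-x)^{W-s}\bigl(1-\rho(x)\bigr)^d\,dx>0 .$$
This is a contradiction. □

## 6. ADJUSTED WEIGHTS

### 6.1 Estimators from the counts

Put $z=(1-p)/p$. For a function $\varphi$ of flow size with $\varphi(0)=0$, define
$$b^\varphi(f)=\varphi(c(f))+z\,\bigl(\varphi(c(f))-\varphi(c(f)-1)\bigr)$$
for $f\in S$, and $b^\varphi(f)=0$ otherwise. These are the estimators of [5, 8, 4]. We include the rank conditioning argument in the form that we need.

LEMMA 6.1. *For distinct labels $f_1,\dots,f_t$ with $t\le k$,*
$$E\prod_{i=1}^t b^{\varphi_i}(f_i)=\prod_{i=1}^t\varphi_i(w(f_i)).$$

PROOF. The claim is immediate if $|F|\le k$ or if some $f_i$ is absent from the stream. Otherwise the product is integrable, since $Ez^k<\infty$ by Lemma 3.3.

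Fix the ranks of all other flows, and let $q$ be the $(k-t+1)$st smallest of them. All the $f_i$ are in $S$ exactly when they all have rank below $q$, and then $p=q$. So the product equals the one obtained with the fixed rate $q$, for which the factors are independent. For a flow of size $w$, the expectation of its factor is
$$\sum_{i=1}^w(1-q)^{w-i}\bigl(\varphi(i)-(1-q)\varphi(i-1)\bigr)=\varphi(w).\qquad\square$$

By Lemma 3.3, $E(z\mid c)=U/k$. For $k\ge2$ we also have $E(z^2\mid c)=U(U+1)/(k(k-1))$, and hence
$$E\bigl(z(1+z)\mid c\bigr)=\frac{U(U+k)}{k(k-1)},\qquad \mathrm{Var}(z\mid c)=\frac{U(U+k)}{k^2(k-1)}. \tag{3}$$
These formulas also hold when $|F|\le k$, where $z=U=0$.

The unique unbiased estimator of $\varphi(w(f))$ from the counts is thus $a^\varphi(f)=E(b^\varphi(f)\mid c)$. It is zero outside $S$, and for $f\in S$,
$$a^\varphi(f)=\varphi(c(f))+\frac Uk\bigl(\varphi(c(f))-\varphi(c(f)-1)\bigr). \tag{4}$$
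For $\varphi(i)=i$ this is the *corrected adjusted weight* $a^*(f)=c(f)+U/k$. The adjusted weight of [5] is $a^{\mathrm{ASH}}(f)=c(f)+z$. We extend both to subpopulations by summing over their flows in $S$.

### 6.2 Minimum variance

THEOREM 6.2. *Let $J$ be a finite set of labels. Let $Y$ be an observable of a $k$-cache that is unbiased for $w(J)$ on every stream and has finite, order-independent variance. Then on every stream*
$$\mathrm{Var}(Y)\ \ge\ \mathrm{Var}(a^*(J)).$$
*For $k\ge2$, writing $j=|J\cap S|$,*
$$\mathrm{Var}(a^*(J))=\frac{E\bigl[\,j\,(k-j)\,U(U+k)\bigr]}{k^2(k-1)}, \tag{5}$$
*and for a single flow, $\mathrm{Var}(a^*(f))=(1-1/k)\,\mathrm{Var}(a^{\mathrm{ASH}}(f))$.*

PROOF. The inequality is Corollary 4.5(b). For the formula, apply Lemma 6.1 to pairs of flows with $\varphi(i)=i$ and to single flows with $\varphi(i)=i^2$. It shows that
$$\sum_{f\ne g\in J\cap S}(c(f)+z)(c(g)+z)+\sum_{f\in J\cap S}\bigl(c(f)^2+z(2c(f)-1)\bigr)$$
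has expectation $w(J)^2$. This expression equals $a^{\mathrm{ASH}}(J)^2-jz(1+z)$. By Eq. (3),
$$\mathrm{Var}(a^{\mathrm{ASH}}(J))=E[jz(1+z)]=\frac{E[\,j\,U(U+k)]}{k(k-1)} .$$
Since $a^*(J)=E(a^{\mathrm{ASH}}(J)\mid c)$, its variance is smaller by $E[j^2\,\mathrm{Var}(z\mid c)]$. This gives Eq. (5). For a single flow $j\in\{0,1\}$, so $j(k-j)=(k-1)j$, which gives the last claim. □

The estimator $a^*$ itself meets the hypotheses, so it attains the minimum for all subpopulations and all streams at once. Against an order-oblivious competitor, Theorem 4.2 and Jensen's inequality extend the comparison from variance to every convex loss.

### 6.3 The gain from order dependence

Let $k\ge3$ and $m\ge2k$. Consider a stream of $m$ packets of $f$ followed by $m$ one-packet flows. Let $q$ be the $k$th smallest rank of the one-packet flows. For $t\ge0$,
$$E(1-q)^t=\prod_{i=0}^{k-1}\frac{m-i}{m-i+t}\le\Bigl(\frac m{m+t}\Bigr)^k .$$

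Taking $t=m$ gives $\Pr(f\in S)\ge1-2^{-k}$. When $f\in S$, we have $U\ge m-k+1$. By Theorem 6.2, every unbiased $k$-cache whose variance on $f$ is finite and order-independent has variance at least $m^2/(4k^2)$ on $f$ here.

SSH sees all packets of $f$ while the sampling rate is still 1. Its adjusted weight is then $m/(1-(1-q)^m)$ if $f\in S$, and zero otherwise [5, Theorem 5.2]. The variance is
$$m^2\sum_{i\ge1}E(1-q)^{im}\le m^2\sum_{i\ge2}i^{-k}\le 2^{1-k}m^2 .$$
On this flow, SSH therefore beats every such cache by a factor of at least $2^k/(8k^2)$.

## 7. OTHER AGGREGATES

### 7.1 Functions of the flow size distribution

The two results of this subsection apply to all $k$-caches, with no assumption about order. Let $C_i$ be the number of flows of size $i$.

THEOREM 7.1. *A function $\theta(C_1,\dots,C_W)$ has an unbiased estimate computed by a $k$-cache if and only if it agrees, on streams of length $W$, with a polynomial of degree at most $k$.*

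PROOF. The estimate is an observable with no named labels. By Corollary 4.5, $\theta=E\,\hat\theta(c)$. Group this expectation by the support $S$ of $c$:

- A set $S\subseteq F$ with $|S|=k$ and $w(S)<W$ contributes an amount that, by Eq. (1), depends only on the sizes of its flows.
- A set with $|S|\le k$ and $w(S)=W$ is all of $F$ and contributes $\hat\theta(w)$, which again depends only on the sizes of its flows.
- Other sets contribute zero.

The number of subsets of $F$ with $t_i$ flows of size $i$, for each $i$, is $\prod_i\binom{C_i}{t_i}$. So $\theta$ is a linear combination of these products with $\sum_i t_i\le k$.

Conversely, these products span the polynomials of degree at most $k$. Each is a constant multiple of the number of tuples of at most $k$ distinct flows with prescribed sizes. Apply Lemma 6.1 to the indicator functions of those sizes, and sum over tuples. Only tuples of cached flows contribute to the estimate, so ASH can compute it. □

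For example, an unbiased estimate of the largest flow size requires $k\ge\lfloor W/2\rfloor$. On streams with $t$ two-packet flows and $W-2t$ one-packet flows, this size is 1 for $t=0$ and 2 for $1\le t\le\lfloor W/2\rfloor$. No polynomial in $t$ of smaller degree takes these values.

The FSD estimators of [5] can be negative. The next theorem shows that this cannot be repaired by changing the cache.

THEOREM 7.2. *Let $W>k$, and let $\varphi\ge0$ with $\varphi(0)=0$. Some $k$-cache gives every flow $f$ a nonnegative unbiased estimate of $\varphi(w(f))$ on every stream if and only if*
$$\varphi(i)\Big/\binom{W-i}{k}\quad\text{is nondecreasing for }0\le i\le W-k .$$

PROOF. By Corollary 4.5(a), such a cache exists if and only if Eq. (4) is nonnegative for every feasible $c$. It is nonnegative when $U=0$.

If $U\ge1$, the support has $k$ flows. So $i=c(f)$ is at most $W-k$, and the largest feasible value of $U$ is $W-k+1-i$. Eq. (4) is linear in $U$, so it is necessary and sufficient to check this value. The resulting condition is
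$$(W+1-i)\,\varphi(i)\ge(W-k+1-i)\,\varphi(i-1)\qquad(1\le i\le W-k),$$
which is the stated monotonicity. □

In particular, let $i\ge1$ and $k<W-i$. Unbiased per-flow estimates for counting the flows with exactly $i$ packets, or with between 1 and $i$ packets, must sometimes be negative.

### 7.2 The number of flows

The algorithm of [3] is a cache that approximates $|F|$ to any fixed relative error, with any fixed confidence, using $O(\log W)$ labels. Order-oblivious caches need many more.

THEOREM 7.3. *Consider order-oblivious $k$-caches whose output lies strictly between $|F|/2$ and $2|F|$ with probability at least $2/3$ on every stream. None exists if $80k^2\le W$, and one exists if $k(k-1)\ge12W$.*

PROOF. Suppose $80k^2\le W$, and put $m=\lfloor W/(2k)\rfloor-3\ge37k$. Let $\sigma$ have $2k$ flows, each with at least $m+3$ packets. Obtain $\sigma'$ by giving the first three packets of each flow distinct new labels, so that $\sigma'$ has $8k$ flows. Use the same ranks for both streams.

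Let $q$ be the $(k+1)$st smallest flow rank when the $6k$ relabeled packets are ignored. If all these packets have ranks above $q$, then ASH produces the same counts on $\sigma$ and $\sigma'$. This fails with probability at most $6k\,Eq$.

Under the map $x\mapsto-\ln(1-x)$, the $2k$ flow ranks that define $q$ become independent exponential variables with rates at least $m$. Each of the first $k+1$ gaps between their order statistics, starting from zero, has mean at most $1/(km)$. Hence $Eq\le2/m$.

By Theorem 4.2, the output distributions on $\sigma$ and $\sigma'$ are within total variation distance $12k/m<1/3$. But they must give probability at least $2/3$ to the disjoint intervals $(k,4k)$ and $(4k,16k)$, respectively. This is a contradiction.

For the upper bound, let $\varphi(i)=1$ for $i\ge1$, and output $\sum_f a^\varphi(f)$. This is exact if $|F|\le k$. Otherwise its variance is at most that of $\sum_f b^\varphi(f)$, whose terms are uncorrelated by Lemma 6.1.

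Given the $k$th smallest rank $q$ among the other flows, $b^\varphi(f)$ has mean 1 and variance $(1-q)^{w(f)}/q\le1/q$. This $q$ is at least the $k$th smallest of all $W$ packet ranks, so $E(1/q)\le W/(k-1)$. The total variance is therefore at most $|F|W/(k-1)\le|F|^2/12$, and Chebyshev's inequality completes the proof. □

## 8. CONCLUSION AND FURTHER WORK

Among algorithms that store $k$ labels and only test them for equality, ASH retains all the information that can be retained independently of packet order. Within this class, that determines the distribution of a $k$-flow sample and the best adjusted weights. It also shows that methods such as SSH must depend on the order to improve on corrected ASH. We close with the limits of the result.

**Hashing.** The restriction to equality tests is necessary. Keeping the $k$ labels with the smallest random hash values is order-oblivious, and gives a uniform sample of flows with exact sizes. It would be interesting to classify the order-oblivious algorithms that may also compare hash values of labels.

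**Approximate order independence.** Our theorems assume exact independence. Rounding the estimate of [3] to a randomly shifted geometric grid usually gives the same point as rounding $|F|$ itself. Its output distributions on different orders can thus be brought within any fixed total variation distance using $O(\log W)$ labels, so Theorem 7.3 does not survive a constant tolerance. We do not know whether the variance bound of Theorem 6.2 has a useful approximate form.

**Bytes and expected memory.** We assumed unit-weight packets and a hard limit on the number of labels. We leave open the corresponding classifications for packets with visible byte sizes, and for schemes such as fixed-rate sample-and-hold that limit only the expected number of labels.

## 9. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58(1):137–147, 1999.

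[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

[3] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *Proceedings of ESA*, 2022. Revised version: arXiv:2301.10191.

[4] E. Cohen. Stream sampling for frequency cap statistics. In *Proceedings of ACM KDD*, 2015. Full version: arXiv:1502.05955.

[5] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *Proceedings of ACM PODS*, 2007.

[6] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. *Proc. VLDB Endowment*, 2(1):431–442, 2009.

[7] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *Proceedings of ACM-SIAM SODA*, 2009. arXiv:0803.0473.

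[8] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for summarization of unaggregated data streams. *J. Comput. System Sci.*, 80(7), 2014.

[9] E. D. Demaine, A. López-Ortiz, and J. I. Munro. Frequency estimation of Internet packet streams with limited space. In *Proceedings of ESA*, 2002.

[10] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[11] N. Duffield, Y. Xu, L. Xia, N. K. Ahmed, and M. Yu. Stream aggregation through order sampling. In *Proceedings of ACM CIKM*, 2017.

[12] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proceedings of ACM SIGCOMM*, 2002.

[13] S. Ganguly. Lower bounds on frequency estimation of data streams. In *Proceedings of CSR*, 2008.

[14] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *Proceedings of ACM SIGMOD*, 1998.

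[15] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 17, 1946.

[16] E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā*, 10, 1950.

[17] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proceedings of ACM STOC*, 2014.

[18] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Programming*, 2, 1982.

[19] M. Naor and V. Teague. Anti-persistence: History independent data structures. In *Proceedings of ACM STOC*, 2001.

[20] M. Szegedy. The DLT priority sampling is essentially optimal. In *Proceedings of ACM STOC*, 2006.

[21] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *Proceedings of ACM SIGMOD*, 2018. arXiv:1709.04048.
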